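# Simplicity Bias without Simplicity: Counting the Prominent Features of Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network trained from small initialization is initially dominated by neurons aligned with the global extrema of a data-dependent function (Tsoy & Konstantinov, 2024). These *prominent features* do not depend on the width, which has been interpreted as a bias toward simple models. We ask how many of them there can be. For $n\ge 2d+2$ examples in $\mathbb R^d$, we prove that the maximum lies between $(n/3d)^{d-1}$ and $11(3n/d)^{d-1}$. In fixed dimension, a constant fraction of all activation patterns can thus be prominent, even on linearly separable data. We also show that $\mathrm{poly}(d/\eta)$ examples suffice to place a prominent feature within $\eta$ of every direction. Finally, we construct weighted datasets on which gradient flow converges to a global max-margin network with at least $(n/3d)^{d-1}$ distinct features, although $n$ neurons attain the same margin.

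## 1 Introduction

Trained networks often use far fewer features than their size permits. This tendency, known as simplicity bias, has been connected both to generalization and to failures under distribution shift (Shah et al., 2020).

Tsoy & Konstantinov (2024) formalize it for two-layer networks on general data. Let $G(v)$ be the correlation between the labels and a single neuron with direction $v$. From small initialization, the neurons that approach a global maximizer of $|G|$ outgrow all others. A wide network then behaves like a network with $p$ neurons, where $p$ is the number of these maximizers. For their XOR-like data $p=4$, and under a convergence assumption the same four features remain at the end of training. This persistence is called *extreme* simplicity bias.

The reduction is a simplification only if $p$ is small. There is an obvious bound of order $n^{d-1}$, the number of activation patterns, and there is good reason to expect it to be loose. Having $p$ global maximizers imposes $p-1$ equations, while the dataset has only $nd$ parameters. So how many prominent features can a dataset have?

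**Contributions.** We show that the activation-pattern bound is attained, up to a constant factor in $n$ that does not depend on the dimension (Theorem 4.1). Restricting attention to global extrema therefore gives no reduction in the worst-case order. We then show that prominent features need not cluster in any region: a dataset of polynomial size can make them an $\eta$-net of the sphere (Theorem 4.3).

Longer training need not remove these features. We give a condition on the data under which gradient flow from small random initialization reaches the global maximum margin and keeps exactly the prominent features (Theorem 5.2). The proof assumes nothing about the convergence of a smaller network. With suitable example weights, our extremal datasets satisfy this condition (Theorem 5.4). Extreme simplicity bias can thus select $\Theta(n^{d-1})$ features where $n$ suffice.

## 2 Related Work

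**Early alignment.** Maennel et al. (2018) observed that small initialization drives ReLU neurons toward finitely many directions. Lyu et al. (2021) analyzed the resulting trajectory for linearly separable data. Boursier & Flammarion (2025a) bound the number of critical directions by the number of activation cones. They note that the fully analyzed examples have at most four such directions, and they leave a general understanding of this number open. Orthogonal data have exponentially many critical directions (see Boursier & Flammarion, 2025b), but this requires $n\le d$, and at most two of them are global extrema. We count global extrema, the ones singled out by Tsoy & Konstantinov (2024).

**Effective width.** For univariate data, Safran et al. (2022) bound the number of linear pieces of a trained classifier. In higher dimension, there are finite bounds for regularized optimal networks (de Dios & Bruna, 2020). Liang et al. (2026) bound the number of directions learned by noisy SGD with weight decay by twice the number of linear dichotomies. These are upper bounds. We prove a lower bound of the activation-pattern order for gradient flow on the logistic loss.

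**Zonotopes.** For a single class, prominent features correspond to the vertices of the zonotope $\sum_i[0,x_i]$ that are farthest from the origin. Enumerating such vertices is the basis of fixed-rank binary quadratic maximization (Ferrez et al., 2005). Manecke & Sanyal (2022) study zonotopes with all vertices on a sphere. Among these, products of regular polygons have order $n^{\lfloor d/2\rfloor}$ vertices in fixed dimension. This is the best lower bound for our problem that we could extract from earlier work. Rörig et al. (2007) obtain the order $n^{d-1}$ for a different quantity, the complexity of planar sections.

**Techniques.** Certifying a maximum margin by a weighting of the examples is standard duality (Chizat & Bach, 2020; Morwani et al., 2024). Our potential function is related to the entropy potentials of Chizat & Bach (2020) and Telgarsky (2023), and our last convergence step follows the argument of Opial (1967). The covering construction uses random Fourier features (Rahimi & Recht, 2007) and the Newton–Schulz polynomial.

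## 3 Setting

We use the model of Tsoy & Konstantinov (2024), with $d\ge2$.

**Notation.** We write $\hat v=v/\|v\|$, $(t)_+=\max(t,0)$ and $\mathbf 1=(1,\dots,1)$.

**Objective.** A dataset consists of inputs $x_1,\dots,x_n$ in the unit ball of $\mathbb R^d$, labels $y_i\in\{\pm1\}$, and weights $\mu_i>0$ with sum one. Unless we call it *weighted*, $\mu_i=1/n$. The loss is
$$L(\theta)=\sum_i\mu_i\,\ell(y_if(\theta,x_i)),\qquad \ell(t)=\ln(1+e^{-t}).$$

**Architecture.** The network is $f(\theta,x)=\sum_{j=1}^m u_j\phi(v_j,x)$, where
$$\phi(v,x)=\mathbb E\,(v^\top(x+\xi z))_+,$$
$\xi\ge0$, and $z$ is uniform in the unit ball. The case $\xi=0$ is ReLU. In general, $\phi$ is within $\xi\|v\|$ of ReLU and equals it when $|\hat v^\top x|\ge\xi$.

For $\xi>0$, the gradient $\nabla_v\phi=\mathbb E[(x+\xi z)1\{v^\top(x+\xi z)>0\}]$ is jointly continuous for $v\neq0$. It is Lipschitz in $v$ on the sphere, since $x+\xi z$ has a bounded density with bounded support.

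**Optimization.** Statements about training use $\xi>0$ and the flow $\dot\theta=-\nabla L$. We initialize $u_j=\sigma s_j$ and $v_j=\sigma v_j^0$, with $(s_j,v_j^0)$ independent and uniform on $\{\pm1\}\times\mathbb S^{d-1}$. By balancedness (Du et al., 2018), $u_j=s_j\|v_j\|$ at all times. The normalized margin is
$$\gamma(\theta)=\min_i y_if(\theta,x_i)/M,\qquad M=\|\theta\|^2/2.$$

**Prominent features.** Define
$$G(v)=\sum_i\mu_iy_i\phi(v,x_i),\qquad \lambda=\max_{\|v\|=1}|G(v)|,\qquad V=\{g\in\mathbb S^{d-1}:|G(g)|=\lambda\}.$$
We only consider datasets with $\lambda>0$. The elements of $V$ are the *prominent features*, and $s_g=\operatorname{sign}G(g)$. A feature $g$ is *regular* if $|g^\top x_i|>\xi$ for all $i$.

Suppose all prominent features are regular for ReLU. Then they are isolated, hence finite in number. For small $\xi>0$, smoothing leaves $G$ unchanged on fixed caps around them. Outside these caps, $|G|$ is bounded away from $\lambda$ and changes by at most $\xi$. So $V$ is unchanged and remains regular.

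All our constructions have this property. In odd dimension, they therefore meet the hypotheses of both early-phase theorems in Section 4 of Tsoy & Konstantinov (2024). We describe them for ReLU and up to a common rescaling of the inputs, which does not affect $V$.

## 4 Prominent Features for General Data

**Key challenge.** We need many more exact ties than there are parameters. Symmetry produces ties, but a finite orthogonal group in fixed dimension has an abelian subgroup of bounded index, which rotates at most $d/2$ planes independently. To go beyond the exponent $d/2$, we use integrality instead of symmetry.

### 4.1 The Maximum Number of Features

Let $p(n,d)$ be the largest value of $|V|$ for ReLU over datasets of $n$ examples in $\mathbb R^d$.

**Theorem 4.1** (Proof in Appendix A). *For all $d\ge2$ and $n\ge2d+2$,*
$$\Big(\frac n{3d}\Big)^{d-1}\le p(n,d)\le 11\Big(\frac{3n}d\Big)^{d-1}.$$
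*The lower bound is attained by a linearly separable dataset whose prominent features are all regular.*

**Proof sketch.** For integer vectors $k$ with $\sum_jk_j=0$, the points $(\sqrt{1+\epsilon k_j})_{j\le d}$ all have norm $\sqrt d$. They are subset sums of a small collection of vectors, because each coordinate depends on a single integer. We tilt these vectors along $-\mathbf 1$. This fixes the points with $\sum_jk_j=0$ and moves every other subset sum strictly inside the sphere.

**Remark 4.2.** Exact ties are exceptional, here as in the XOR example. For ReLU and almost every choice of inputs, $|V|=1$ (Appendix A.3).

**Discussion.** In fixed dimension, $p(n,d)=\Theta(n^{d-1})$. Linear separability does not lower this order. The proof also gives a centered zonotope with $n$ generators and $\Theta(n^{d-1})$ vertices on its circumsphere. Equivalently, a positive semidefinite form of rank $d$ can have that many maximizers on $\{\pm1\}^n$, with distinct images in $\mathbb R^d$.

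### 4.2 Features That Cover the Sphere

The positive features in Theorem 4.1 lie in a cap of radius $O(1/n)$. One might hope that prominent features always occupy a small part of the sphere unless the dataset is exponentially large. This also fails.

**Theorem 4.3** (Proof in Appendix B). *There is an absolute constant $C$ with the following property. For all $d\ge2$ and $0<\eta\le1/2$, some dataset of at most $(d/\eta)^C$ examples has only regular prominent features, and every unit vector is within $\eta$ of one of them.*

**Discussion.** Such a net has at least $\eta^{-(d-1)}$ elements, so polynomially many parameters produce exponentially many ties, spread over all directions. By Theorem 4.1, $n=\Omega(d/\eta)$ is necessary for small $\eta$. We do not optimize $C$. In terms of approximation, a shallow ReLU network of polynomial width can lie below the Euclidean norm and touch it on an $\eta$-net of the sphere.

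## 5 Extreme Simplicity Bias with Many Features

We now ask whether the later stages of training discard most of these features.

### 5.1 Calibrated Data

While the network output is small, a neuron follows, up to scale and a time change, the linearized flow
$$v'=s\|v\|\nabla G(v),\qquad v(0)=v^0.\tag{1}$$
Since $(\ln\|v\|)'=sG(\hat v)\le\lambda$, the quantity $e^{-2\lambda\tau}\|v(\tau)\|^2$ is nonincreasing. Define the mass that a neuron contributes to $g\in V$, and its mean over the initialization, by
$$A_g=1\{s=s_g,\ \hat v(\tau)\to g\}\lim_{\tau\to\infty}e^{-2\lambda\tau}\|v(\tau)\|^2,\qquad \alpha_g=\mathbb E A_g.$$

**Definition 5.1.** A weighted dataset is *calibrated* if the following hold.

- **(C1)** Every $g\in V$ is regular, and $g^\top x_i<0$ whenever $y_i\ne s_g$.
- **(C2)** The sum $\sum_{g\in V}\alpha_g(g^\top x_i)_+$ does not depend on $i$.

In words, each feature responds only to its own class, and the average early network gives all examples the same margin.

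### 5.2 The Limit of Training

**Theorem 5.2** (Proof in Appendix C). *Let $\xi>0$ and let the dataset be calibrated. For every $\delta>0$ there are $m_0$ and $\sigma_0>0$ such that, for each $m\ge m_0$, the following holds with probability at least $1-\delta$ for all $0<\sigma\le\sigma_0/\sqrt m$. The loss tends to zero, $\theta/\|\theta\|$ converges to a global maximizer $\theta^*$ of $\gamma$, and the set of directions of the nonzero neurons of $\theta^*$ is exactly $V$.*

**Proof sketch.** After a finite time, the law of large numbers puts the network close in direction to a max-margin network supported on $V$. We measure the distance by a relative entropy between masses plus an angular penalty. This distance never increases, because the loss gives more weight to examples with smaller margin. In particular, no feature loses its share of the mass.

Condition (C2) looks circular, since the masses depend on the data. A fixed-point argument shows that it can be arranged.

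**Lemma 5.3** (Proof in Appendix D.1). *Let a dataset satisfy (C1) for ReLU, and suppose each $x_i$ has $g^\top x_i>0$ for some $g\in V$. For every sufficiently small $\xi>0$, we can multiply the inputs by positive scalars and choose weights so that the resulting dataset is calibrated and has the same prominent features.*

**Theorem 5.4** (Proof in Appendix D.2). *In each of the following cases, for every sufficiently small $\xi>0$, the conclusion of Theorem 5.2 holds for some linearly separable dataset of $n$ examples.*

1. *For $d\ge2$ and $n\ge2d+2$, the dataset is weighted and $|V|\ge(n/3d)^{d-1}$.*
2. *For $d=4k+1$ and $n=4Nk$ with $k\ge1$ and $N\ge2$, the dataset is unweighted and $|V|=2(2N)^k$. Distinct features are at least $2/(N\sqrt k)$ apart within each class.*

*In both cases, a network with at most $n$ neurons attains the maximum margin.*

**Discussion.** These datasets exhibit extreme simplicity bias in its exact form: the final features are the initial prominent ones. Yet in the first case, gradient flow selects a number of features of the largest possible order. The extra features are visible in the predictor. With ReLU in place of $\phi$, the limit network has a kink along every hyperplane $g^\perp$, except possibly $\mathbf 1^\perp$. Representing it therefore takes at least $|V|-2$ neurons.

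The sharp exponent at the end of training uses example weights. Without weights we prove only the exponent $(d-1)/4$. Theorems 4.1 and 4.3 use no weights.

## 6 Conclusion

The number of prominent features is independent of the width, but it can be as large in order as the number of activation patterns. These features can cover the sphere, and there are extremal examples in which all of them survive training. An explanation of why trained networks are small must therefore use properties of the data beyond those assumed in the general early-phase theory. It remains open whether the exponent $d-1$ can persist without example weights.

# Supplementary Material

- Appendix A proves Theorem 4.1 and Remark 4.2.
- Appendix B proves Theorem 4.3.
- Appendix C proves Theorem 5.2.
- Appendix D proves Lemma 5.3 and Theorem 5.4.

Auxiliary notation in Appendices A and B is local to each of them.

## A Proof of Theorem 4.1

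### A.1 Upper Bound

The hyperplanes $x_i^\perp$ cut $\mathbb R^d$ into at most
$$2\sum_{k=0}^{d-1}\binom{n-1}k\le2\Big(\frac{en}{d-1}\Big)^{d-1}\le2e\Big(\frac{en}d\Big)^{d-1}$$
closed convex cones (Cover, 1965). On each cone $G$ is linear. A cone cannot contain two prominent features of the same sign, since their midpoint would have $|G|=\lambda$ and norm less than one. Hence $|V|\le4e(en/d)^{d-1}\le11(3n/d)^{d-1}$.

### A.2 Lower Bound

Put $N=\lfloor(n-2)/2d\rfloor\ge1$, $\epsilon=1/(4dN^2)$ and $a(t)=\sqrt{1+\epsilon t}$. For $|t|\le N$ we have $|a(t)-1|\le\epsilon N\le1/8$.

**An identity.** For $k\in\{-N,\dots,N\}^d$, let $\kappa=\sum_jk_j$ and
$$z(k)=\sum_ja(k_j)e_j-\frac{\epsilon\kappa}{2d}\mathbf 1,\qquad R=\frac12\sum_j(a(k_j)-1)^2\in[0,\epsilon/8].$$
We have $\sum_ja(k_j)^2=d+\epsilon\kappa$ and $\sum_ja(k_j)=d+\epsilon\kappa/2-R$. Expanding the square gives
$$\|z(k)\|^2=d-\frac{\epsilon^2}{4d}\,\kappa\Big(\kappa-\frac{4R}\epsilon\Big).$$
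Here $\kappa$ is an integer and $4R/\epsilon\in[0,1/2]$. Therefore
$$\|z(k)\|\le\sqrt d,\quad\text{with equality if and only if }\kappa=0.\tag{2}$$

**Subset sums.** For $t\in I=\{-N,\dots,N-1\}$, set
$$\delta_t=a(t+1)-a(t)=\frac\epsilon{a(t)+a(t+1)},\qquad b_{j,t}=\delta_te_j-\frac\epsilon{2d}\mathbf 1.$$
For $S=(S_1,\dots,S_d)$ with $S_j\subseteq I$, let $z_S=z(-N\mathbf 1)+\sum_j\sum_{t\in S_j}b_{j,t}$. With $k_j=|S_j|-N$, its $j$th coordinate is
$$a(-N)+\sum_{t\in S_j}\delta_t-\frac{\epsilon\kappa}{2d}\ \in\ \Big[\frac{13}{16},\frac{19}{16}\Big].\tag{3}$$
Since $\delta_t$ is strictly decreasing, this coordinate is at most that of $z(k)$, with equality exactly when $S_j$ is an initial segment of $I$. The coordinates are positive, so (2) gives $\|z_S\|\le\sqrt d$. The points attaining equality are exactly the $z(k)$ with $\kappa=0$.

**The dataset.** The positive examples are
$$x_{j,t}=\begin{cases}b_{j,t},&t<0,\\-b_{j,t},&t\ge0,\end{cases}\qquad x_0=z_S\ \text{ with }S_1=\dots=S_d=\{0,\dots,N-1\}.$$
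The only negative example is $-\mathbf 1$. We have $\mathbf 1^\top b_{j,t}=\delta_t-\epsilon/2$, which is positive for $t<0$ and negative for $t\ge0$. Thus $\mathbf 1^\top x>0$ for every positive example $x$, and the data are linearly separable.

The subset sums of positive examples that use $x_0$ are exactly the points $z_S$. The others have the form $z_S-x_0$ and have norm at most $3\sqrt d/8$ by (3).

Let $H(v)$ be the sum of $(v^\top x)_+$ over the positive examples. It equals the maximum of $v^\top z$ over their subset sums $z$. On the sphere, therefore, $0\le H\le\sqrt d$, and $H=\sqrt d$ exactly at the points $z(k)/\sqrt d$ with $\kappa=0$.

The function $G$ is a positive multiple of $H(v)-(-\mathbf 1^\top v)_+$. The second term vanishes at these points, and $H(-\mathbf 1)=0$. Hence
$$V=\{z(k)/\sqrt d:\kappa=0\}\cup\{-\mathbf 1/\sqrt d\}.$$

**Regularity.** If a longest subset sum were orthogonal to a positive example, adding or removing that example would lengthen it. So no positive feature is orthogonal to a positive example. The remaining cases of regularity, and the sign condition in (C1), follow from $\mathbf 1^\top z(k)>0$ and $\mathbf 1^\top x>0$. Each example is activated by one of the features $\pm\mathbf 1/\sqrt d$.

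**Counting.** The number of $k$ with $\kappa=0$ is the middle coefficient of $(1+w+\dots+w^{2N})^d$. The coefficients are symmetric and unimodal, so the middle one is at least their average:
$$\frac{(2N+1)^d}{2dN+1}\ge\frac{(2N+1)^{d-1}}d\ge\Big(N+\frac12\Big)^{d-1}.$$
Since $n\le2d(N+1)+1$, we have $n/3d\le N+1/2$. We have used $2dN+2\le n$ examples. To reach exactly $n$, split $x_0$ into positive multiples that sum to $x_0$. ∎

For the geometric statement in Section 4.1, let $Z=\operatorname{conv}\{z_S\}$ and let $c$ be its center. Then $Z+[-2c,0]=\operatorname{conv}(Z\cup-Z)$ is the required centered zonotope.

### A.3 Proof of Remark 4.2

The value $\lambda$ is Lipschitz in the inputs, hence differentiable almost everywhere. At a point of differentiability, for each $g\in V$, the function $s_gG(g)$ of the inputs touches $\lambda$ from below. Rescaling $x_i$ gives
$$x_i^\top\nabla_{x_i}\lambda=\mu_iy_is_g(g^\top x_i)_+.$$
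So all $g\in V$ have the same sign and the same nonempty set of active examples. For an active example, $\nabla_{x_i}\lambda=\mu_iy_is_g\,g$, which determines $g$. ∎

## B Proof of Theorem 4.3

Let $D=d-1$ and $\langle w\rangle=\sqrt{1+\|w\|^2}$ for $w\in\mathbb R^D$. *Polynomial* means at most $(d/\eta)^{O(1)}$, and all implied constants are absolute.

A *ridge sum* of size $K$ is a function $\sum_{i\le K}c_i|a_i^\top w+b_i|$. A bounded continuous piecewise linear function of one linear form, with $K$ breakpoints, is a ridge sum of size $K+1$. We construct a bounded ridge sum $F$ of polynomial size with $|F(w)|\le\langle w\rangle$ and many points of equality.

### B.1 An Interpolation Lemma

**Lemma B.1.** *There is an absolute constant $C_0$ with the following property. Let $K\ge2$, $r\le6$ and $\Psi(z)=\prod_{l=1}^r\psi_l(z_l)$, where each $\psi_l$ is periodic with period, supremum norm and Lipschitz constant at most $K$. Suppose $\Psi$ is affine near each point of a set $Z\subset[-K,K]^r$ with $|Z|\le K$. Then for every $\Lambda\ge K$ there is a ridge sum $F$ of size at most $\Lambda K^{C_0}$ such that*

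- *$|F|\le K^{C_0}$ on $\mathbb R^r$,*
- *$|F-\Psi|\le1/K$ on $[-\Lambda,\Lambda]^r$,*
- *$F=\Psi$ near each point of $Z$.*

*Proof.* Replace each $\psi_l$ by a Fejér mean of degree $K^{O(1)}$ and expand the product. This approximates $\Psi$ uniformly within $1/(8K)$ by a sum of $K^{O(1)}$ terms $c\cos(a^\top z+b)$, with $|c|,\|a\|\le K^{O(1)}$.

Interpolate each cosine linearly, with mesh $K^{-O(1)}$, on an interval containing the range of its argument over the cube. Extend it by constants, and choose the nodes to avoid the images of $Z$. We obtain a ridge sum $F_1$ of size $\Lambda K^{O(1)}$ with $|F_1-\Psi|\le1/(4K)$ on the cube. It satisfies $|F_1|\le K^{O(1)}$ everywhere, independently of $\Lambda$, and it is affine near each point of $Z$.

Choose a basis $\vartheta_1,\dots,\vartheta_r$ of linear forms, each injective on $Z$. Near $z\in Z$ we can write
$$(\Psi-F_1)(z')=\sum_l\big(e_z/r+c_{z,l}\,\vartheta_l(z'-z)\big),\qquad |e_z|\le1/(4K).$$
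Let $\chi_l(t)=e_z/r+c_{z,l}(t-\vartheta_l(z))$ on a short interval around each $\vartheta_l(z)$. Interpolate linearly between these intervals and extend by constants. If the intervals are short enough, $|\chi_l|\le1/(2rK)$. Then $F=F_1+\sum_l\chi_l\circ\vartheta_l$ has the required properties. ∎

### B.2 A Quantized Estimate of the Inverse Norm

Put $B=\lceil4/\eta\rceil$, $b=B+1$, $\Pi=40b$ and $\delta=1/(200db)$. Let $T$ be the odd $\Pi$-periodic function equal to $t$ on $[0,b]$, to $2b-t$ on $[b,2b]$, and to zero on $[2b,20b]$. Let $S(t)=(\Pi/\pi)\sin(\pi t/\Pi)$. Both act on vectors coordinatewise.

We have $|T(t)|\le|t|$, $|S(t)|\le|t|$ and $|T|\le1.01|S|$. So $\rho_0(w)=1/\langle S(w)\rangle$ satisfies $\rho_0\langle T\rangle\le1.01$ everywhere and $\rho_0\langle T\rangle\ge1$ on $[-b,b]^D$.

With $Q=1+D\Pi^2/(2\pi^2)$, we can write
$$\rho_0(w)=\big(Q-(Q-1)\chi(w)\big)^{-1/2},\qquad\chi(w)=\frac1D\sum_j\cos(2\pi w_j/\Pi).$$
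The function $(Q-(Q-1)x)^{-1/2}$ is the generating function of a nonnegative integer random variable with mean $(Q-1)/2$. Run a simple random walk on $\mathbb Z^D$ for that many steps, and call its endpoint $\nu$. Then
$$\rho_0(w)=\mathbb E\cos(2\pi\nu^\top w/\Pi),\qquad\mathbb E\|\nu\|_1\le Q.$$

Conditioning on $\|\nu\|_1\le Q/\delta$ changes this expectation by at most $2\delta$. Apply Hoeffding's inequality and a union bound over a grid of inverse-polynomial mesh in $[0,\Pi]^D$. The logarithm of the grid size is polynomial. We obtain a polynomial number $H$ of integer vectors $\nu_i$, with $\|\nu_i\|_1\le Q/\delta$, whose empirical average of cosines is uniformly within $3\delta$ of $\rho_0$.

For each integer $l$, let $\psi$ be constant on $[l\delta-\delta/4,l\delta+\delta/4]$, with value $\cos(2\pi l\delta/\Pi)$ rounded to $\delta\mathbb Z$. Interpolate linearly in between, and put
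$$\rho(w)=\frac1H\sum_{i=1}^H\psi(\nu_i^\top w).$$
Then $|\rho-\rho_0|\le5\delta$. Since $\langle T\rangle\le db$,
$$-0.03\le\rho\langle T\rangle\le1.04\ \text{ everywhere},\qquad \rho\langle T\rangle\ge0.97\ \text{ on }[-b,b]^D.\tag{4}$$

Let $\Gamma=\delta\mathbb Z\cap[-B,B]$ and $h=\delta^2/(4Q)$. For $k\in\Gamma^D$, each summand of $\rho$ is constant on $k+[-h,h]^D$. The value $\rho(k)$ lies in $(\delta/H)\mathbb Z\cap[-1,1]$, a set of polynomial size.

### B.3 Exact Contact Points

Choose a $\delta$-periodic function $\beta:\mathbb R\to[1/2,3/2]$ with polynomial Lipschitz constant, $\beta(0)=1/2$ and $\beta(h)=3/2$. By (4), for each $k\in\Gamma^D$ the equation
$$\beta(w_1)\rho(w)\langle w\rangle=1$$
has a solution strictly inside the segment from $k$ to $k+he_1$. Let $w(k)$ be the first one.

Its first coordinate depends only on the triple $(k_1,\|k\|^2,\rho(k))$. So although there are exponentially many $k$, these first coordinates form a set $A_1\subset(-b,b)$ of polynomial size. Put $A_j=\Gamma$ for $j\ge2$ and $A=\prod_jA_j$.

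Choose 2-Lipschitz maps $\iota_j:\mathbb R\to\mathbb R$ that commute with translation by $\Pi$ and are equal to $a$ near each $a\in A_j$. They can be taken arbitrarily close to the identity in supremum norm. Define
$$\tilde T_j=T\circ\iota_j,\qquad \tilde\beta=\beta\circ\iota_1,\qquad c(w)=\tilde\beta(w_1)\rho(w),\qquad t(w)=c(w)\langle\tilde T(w)\rangle,$$
where $\tilde T(w)=(\tilde T_j(w_j))_j$. By (4), we may assume $t\in[-0.1,1.6]$ and $1+\tilde T^\top T\ge0$ everywhere. Also $t(w(k))=1$.

On $[-0.1,1.6]$, the polynomial $P(t)=t(3-t^2)/2$ takes values in $[-0.15,1]$ and equals one only at $t=1$. Set
$$\Phi=P(t)\,\frac{1+\tilde T^\top T}{\langle\tilde T\rangle}=\frac12\Big(3c-c^3\big(1+\|\tilde T\|^2\big)\Big)\big(1+\tilde T^\top T\big).\tag{5}$$
By Cauchy–Schwarz, $-0.15\langle w\rangle\le\Phi(w)\le\langle w\rangle$. Near each $a\in A$,
$$\Phi(w)=P(t(a))\,\frac{1+a^\top w}{\langle a\rangle}.\tag{6}$$
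This equals $\langle w\rangle$ exactly when $w=a$ and $t(a)=1$.

### B.4 Conversion to a Dataset

Expanding the last expression in (5) gives $\Phi(w)=\sum_{i=1}^J\Psi_i(L_iw)$ with $J$ polynomial. Up to a scalar, each $\Psi_i$ is a product of at most six univariate periodic factors: a power of $\tilde\beta$, at most three copies of $\psi$, at most one $\tilde T_l^2$, and at most one $\tilde T_jT$. Their periods, bounds and Lipschitz constants are polynomial.

Each row of $L_i$ is an integer vector $\nu$ of polynomial norm. On $A$, the form $\nu^\top w$ takes polynomially bounded values in $\nu^{(1)}A_1+\delta\mathbb Z$, where $\nu^{(1)}$ is the first coordinate of $\nu$. Thus $|L_iA|$ is polynomial. Near each point of $L_iA$, the factor $\tilde T_jT$ is affine and all the others are constant.

Choose a polynomial $K\ge10dJ$ for which Lemma B.1 applies to every pair $(\Psi_i,L_iA)$. Let $W=JK^{C_0}+1$. Then choose a polynomial $\Lambda\ge K$ large enough to cover every $L_i[-W,W]^D$. Summing the resulting approximations gives a ridge sum $F_0$ of polynomial size with
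$$|F_0|\le W-1\ \text{ everywhere},\qquad |F_0-\Phi|\le\frac1{10d}\ \text{ on }[-W,W]^D.$$
For some $h'>0$, both $F_0=\Phi$ and (6) hold on $A'=A+[-2h',2h']^D$.

Let $\zeta_j:\mathbb R\to[0,1]$ be piecewise linear with $O(|A_j|)$ breakpoints, equal to zero within $h'$ of $A_j$ and to one at distance at least $2h'$. Define
$$F(w)=F_0(w)-\frac1{5d}\sum_j\zeta_j(w_j).$$
We compare $F$ with $\langle w\rangle$.

- Outside $[-W,W]^D$, we have $|F|<W<\langle w\rangle$.
- Inside this cube, $F\ge-0.15\langle w\rangle-0.25>-\langle w\rangle$.
- Inside the cube but outside $A'$, some $\zeta_j(w_j)=1$, because $A$ is a product set. Hence $F<\Phi\le\langle w\rangle$.
- On $A'$ we have $F\le\Phi$, with equality near $A$.

So $|F|\le\langle w\rangle$, with equality exactly at the points $a\in A$ with $t(a)=1$. Near these points $F$ is affine.

Write $F(w)=\sum_ic_i|a_i^\top w+b_i|$ and homogenize it to $\bar F(v_0,v')=\sum_ic_i|a_i^\top v'+b_iv_0|$. This equals $|v_0|F(v'/v_0)$ for $v_0\ne0$, and it vanishes at $v_0=0$ because $F$ is bounded. Merge proportional linear forms and drop zero terms.

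The examples $\pm|c_i|(b_i,a_i)$, both labeled $\operatorname{sign}c_i$, give a function $G$ proportional to $\bar F$. Hence
$$V=\{\pm(1,a)/\langle a\rangle:a\in A,\ t(a)=1\}.$$
These features are regular, since $\bar F$ is linear near them and kinks along distinct hyperplanes cannot cancel.

Finally, every unit vector is, up to sign, within $\eta/2$ of one whose first coordinate is at least $\eta/4$. The latter has the form $(1,w)/\langle w\rangle$ with $\|w\|\le B$. Some $w(k)$ lies within $\sqrt D\,\delta+h\le\eta/2$ of $w$, and the map $w\mapsto(1,w)/\langle w\rangle$ is 1-Lipschitz. ∎

## C Proof of Theorem 5.2

### C.1 The Linearized Flow

This subsection uses only regularity. Choose $0<r<1$ so that the caps $U_g=\{v\in\mathbb S^{d-1}:\|v-g\|<r\}$ have disjoint closures, on which $|v^\top x_i|>\xi$ for all $i$. On the cone over $U_g$ the function $G$ is linear, so $s_gG(v)=\lambda g^\top v$.

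For a solution of (1) with $s=s_g$ and $\hat v\in U_g$,
$$(g^\top\hat v)'=\lambda\big(1-(g^\top\hat v)^2\big),\qquad(\|v\|+g^\top v)'=\lambda(\|v\|+g^\top v).$$
Thus the direction stays in $U_g$ and converges to $g$. At any time $\tau$ after entry,
$$A_g=\tfrac14e^{-2\lambda\tau}\big(\|v(\tau)\|+g^\top v(\tau)\big)^2.\tag{7}$$
If a solution never enters a cap of its own sign, then $sG(\hat v)$ stays bounded away from $\lambda$, and $e^{-2\lambda\tau}\|v\|^2\to0$. Therefore
$$e^{-2\lambda\tau}\|v(\tau)\|^2\downarrow\sum_gA_g,\qquad\tfrac18\operatorname{vol}(U_g)\le\alpha_g\le1,\tag{8}$$
where $\operatorname{vol}$ is the uniform probability measure on the sphere.

### C.2 A Potential Function

Write $h_i=y_if(\theta,x_i)$. Every network satisfies
$$\min_ih_i\le\sum_i\mu_ih_i=\sum_ju_jG(v_j)\le\lambda M,\tag{9}$$
so $\gamma\le\lambda$. Put $a_g=\alpha_g/\sum_{g'}\alpha_{g'}>0$. By (C1), $\sum_i\mu_i(g^\top x_i)_+=\lambda$ for each $g\in V$. Averaging (C2) over $i$ then gives
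$$\sum_ga_g(g^\top x_i)_+=\lambda\quad\text{for all }i.\tag{10}$$

Change time by $d\tau=\sum_i\mu_i|\ell'(h_i)|\,dt$, and set $q_i=\mu_i|\ell'(h_i)|/\sum_l\mu_l|\ell'(h_l)|$. The flow becomes
$$v_j'=s_j\|v_j\|\sum_iq_iy_i\nabla_v\phi(v_j,x_i),\qquad M'=2\sum_iq_ih_i.\tag{11}$$
If $\tau$ stayed bounded, then $\theta$ would stay bounded and $d\tau/dt$ would be bounded below. Hence $\tau\to\infty$.

Since $|\ell'|$ is decreasing, Chebyshev's sum inequality and (9) give
$$\sum_iq_ih_i\le\sum_i\mu_ih_i\le\lambda M.\tag{12}$$

A *target* consists of a set $J\subseteq\{1,\dots,m\}$, features $g_j\in V$ with $s_{g_j}=s_j$, and numbers $b_j>0$ for $j\in J$, such that
$$\sum_{j\in J}b_j=1,\qquad\sum_{j\in J}b_j(g_j^\top x_i)_+\ge\lambda\quad\text{for all }i.$$
Set $b_j=0$ outside $J$, and let $c_j=\|v_j\|^2/M$. When $g_j^\top v_j>0$ for all $j\in J$, define
$$E=\sum_{j\in J}b_j\ln\frac{b_jM}{(g_j^\top v_j)^2}=\sum_{j\in J}b_j\ln\frac{b_j}{c_j}-2\sum_{j\in J}b_j\ln(g_j^\top\hat v_j).$$
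Pinsker's inequality and $-\ln x\ge1-x$ give
$$E\ge\tfrac12\|b-c\|_1^2+\sum_{j\in J}b_j\|\hat v_j-g_j\|^2.\tag{13}$$

**Lemma C.1.** *As long as $\hat v_j\in U_{g_j}$ for all $j\in J$,*
$$E'\le-2\Big(\lambda-\sum_iq_ih_i/M\Big)\le0.$$
*Moreover, $\|\hat v_j-\hat v_l\|$ is nonincreasing for $j,l\in J$ with $g_j=g_l$.*

*Proof.* By (C1), such a neuron satisfies $v_j'=\|v_j\|D_{g_j}$, where $D_g=\sum_{i:g^\top x_i>0}q_ix_i$. Note that $D_g^\top v\ge0$ for $v\in U_g$. Hence
$$\big(\ln g_j^\top v_j\big)'=\frac{g_j^\top D_{g_j}}{g_j^\top\hat v_j}\ge g_j^\top D_{g_j}=\sum_iq_i(g_j^\top x_i)_+.$$
The $b$-weighted sum of the right side is at least $\lambda$. Together with (11) and (12), this proves the first claim. The second follows from
$$(\hat v_j^\top\hat v_l)'=\big(D_g^\top\hat v_j+D_g^\top\hat v_l\big)\big(1-\hat v_j^\top\hat v_l\big)\ge0.\qquad∎$$

### C.3 Reaching a Small Potential

Fix $0<\epsilon\le1/10$ so small that, for all $g\in V$,
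$$4\epsilon+\sqrt{2\epsilon/a_g}<r,\qquad2\sqrt\epsilon<a_g,\qquad4(1+\xi)\sqrt\epsilon\le\lambda/2.\tag{14}$$

Let $\bar v_j$ solve (1) from $(s_j,v_j^0)$. For a time $T$, let $J_g$ be the set of $j$ such that $s_j=s_g$ and the direction of $\bar v_j(T)$ is within $\epsilon$ of $g$. By Appendix C.1 and bounded convergence,
$$\frac{\mathbb E\big[\|\bar v_1(T)\|^21\{1\in J_g\}\big]}{\mathbb E\|\bar v_1(T)\|^2}\to a_g\qquad(T\to\infty).$$
Fix a large $T$. By the law of large numbers, there is $m_0$ such that for $m\ge m_0$, with probability at least $1-\delta$,
$$\sum_{j\in J_g}\|\bar v_j(T)\|^2\ge e^{-\epsilon/2}a_g\sum_{j=1}^m\|\bar v_j(T)\|^2\quad\text{for all }g\in V.$$
We work on this event, which does not depend on $\sigma$.

On $[0,T]$, the norms of $v_j/\sigma$ and $\bar v_j$ lie between $e^{-(1+\xi)T}$ and $e^{(1+\xi)T}$. So $h_i=O(m\sigma^2)$ and $q_i=\mu_i+O(m\sigma^2)$. The fields $\|v\|\nabla_v\phi(v,x_i)$ are globally Lipschitz. Grönwall's inequality gives
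$$\|v_j(T)/\sigma-\bar v_j(T)\|=O(m\sigma^2),$$
uniformly in $j$ and $m$. For small $\sigma_0$ and $m\sigma^2\le\sigma_0^2$, we conclude that at time $T$
$$\|\hat v_j-g\|\le2\epsilon\ \ (j\in J_g),\qquad\sum_{j\in J_g}c_j\ge e^{-\epsilon}a_g.$$

For $j\in J_g$, set $g_j=g$ and $b_j=a_gc_j(T)/\sum_{l\in J_g}c_l(T)$. By (10) this is a target, and
$$E(T)\le\epsilon-2\ln(1-2\epsilon^2)\le2\epsilon.$$

### C.4 Convergence

**The neurons stay in their caps.** Until the first exit, Lemma C.1 gives $E\le2\epsilon$, and the directions in $J_g$ have diameter at most $4\epsilon$. By (13), one of them is within $\sqrt{2\epsilon/a_g}$ of $g$. So all of them are within $4\epsilon+\sqrt{2\epsilon/a_g}<r$ of $g$, and no exit occurs.

**The loss vanishes.** For $\tau\ge T$, (13) gives $\|b-c\|_1\le2\sqrt\epsilon$ and $\sum_{j\in J}b_j\|\hat v_j-g_j\|\le\sqrt{2\epsilon}$. On the sphere, $\phi$ is bounded by $1+\xi$ and is $(1+\xi)$-Lipschitz. By (14),
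$$h_i/M\ge\lambda-4(1+\xi)\sqrt\epsilon\ge\lambda/2.$$
Thus $M'\ge\lambda M$, so $M$ grows exponentially in $\tau$ and $L\to0$.

**The margin becomes optimal.** Let $h_*=\min_ih_i\ge0$ and $\mu_*=\min_i\mu_i$. For $h\ge0$ we have $e^{-h}/2\le|\ell'(h)|\le e^{-h}$. Hence $q_i\le2(\mu_i/\mu_*)e^{-(h_i-h_*)}$, which gives $\sum_iq_i(h_i-h_*)\le1/\mu_*$. By Lemma C.1,
$$0\le\lambda-\gamma\le-\frac{E'}2+\frac1{\mu_*M}.$$
The right side is integrable on $[T,\infty)$. By (11), $\theta/\|\theta\|$ has bounded speed, so $\gamma$ is Lipschitz in $\tau$. Therefore $\gamma\to\lambda$.

**The direction converges.** Let $\theta^*$ be a limit point of $\theta/\|\theta\|$. Its margin is $\lambda$, so it is a global maximizer and equality holds throughout (9). Each of its nonzero neurons therefore points along some $g_j^*\in V$ with sign $s_j$. The mass shares $b_j^*$ of these neurons, with the features $g_j^*$, form a second target.

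The potential $E^*$ of this target tends to zero along a sequence of times. Once $E^*<r^2\min\{b_j^*:b_j^*>0\}$, inequality (13) and Lemma C.1 keep these neurons in their caps and make $E^*$ nonincreasing. So $E^*\to0$, and (13) gives $\theta/\|\theta\|\to\theta^*$.

**Every feature survives.** The neurons in $J_g$ keep a total share of at least $a_g-2\sqrt\epsilon>0$. They stay in $U_g$, whose closure contains no other element of $V$. Hence some nonzero neuron of $\theta^*$ points along $g$. ∎

## D Constructing Calibrated Datasets

### D.1 Proof of Lemma 5.3

Fix caps $U_g$ of a common radius $r<1$ whose closures are disjoint and avoid all hyperplanes $x_i^\perp$. Let $c_0=\operatorname{vol}(U_g)/8$. For $\omega\in\Omega=[c_0,1]^V$, define
$$H_i(\omega)=\sum_g\omega_g(g^\top x_i)_+>0,\qquad x_i(\omega)=\frac{c_1x_i}{H_i(\omega)},\qquad\mu_i(\omega)=\frac{H_i(\omega)}{\sum_lH_l(\omega)}.$$
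Here $c_1>0$ is small enough that all inputs lie in the unit ball for every $\omega\in\Omega$.

For ReLU, the new function $G$ is a positive multiple of the old one. Since $\Omega$ is compact, the smoothing argument of Section 3 applies uniformly in $\omega$. So for all small $\xi>0$, every one of these datasets has the same $V$, satisfies (C1), and admits the caps $U_g$ in Appendix C.1. By (8), the map $\omega\mapsto(\alpha_g(\omega))_{g\in V}$ sends $\Omega$ to itself.

We claim that this map is continuous. Fix $(s,v^0)$ and $\omega$. The value $\lambda$ and the solution of (1) at any fixed time depend continuously on $\omega$. There are two cases.

- If the solution enters a cap of its own sign, it does so for all nearby parameters. Then (7) shows that every $A_g$ is continuous at $\omega$.
- Otherwise every $A_g$ vanishes at $\omega$. The bound $A_g\le e^{-2\lambda\tau}\|v(\tau)\|^2$ at a large fixed $\tau$ again gives continuity.

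Bounded convergence proves the claim. By Brouwer's theorem, $\alpha(\omega)=\omega$ for some $\omega\in\Omega$. For this $\omega$ we have $\sum_g\alpha_g(g^\top x_i(\omega))_+=c_1$ for all $i$, which is (C2). ∎

### D.2 Proof of Theorem 5.4

**Weighted data.** The dataset of Appendix A.2 satisfies the hypotheses of Lemma 5.3. Positive rescaling of the inputs preserves linear separability. Apply the lemma and then Theorem 5.2.

**Unweighted data.** Identify $\mathbb R^d$ with $\mathbb Re_0\oplus\mathbb C^{2k}$. For $1\le l\le k$ and each $\zeta$ with $\zeta^{2N}=1$, take the positive example $\epsilon e_0+\zeta e_l$ and the negative example $-\epsilon e_0+\zeta e_{k+l}$. For $\epsilon>0$, the vector $e_0$ separates the classes.

A longest subset sum $z$ of nonzero vectors is orthogonal to none of them, and it uses exactly those that have positive inner product with $z$. At $\epsilon=0$, the longest subset sums of the positive class therefore use $N$ consecutive roots in each of the $k$ planes. There are $(2N)^k$ such subsets, all of size $Nk$. For small $\epsilon>0$, their sums remain tied and remain the only longest ones.

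Each of these sums has inner product $-Nk\epsilon^2<0$ with every negative example. The negative class is symmetric. As in Appendix A.2, we obtain (C1) and $|V|=2(2N)^k$, also after a small smoothing.

As $\epsilon\to0$, the least distance between features of one class tends to $2\sin(\pi/2N)/\sqrt k$. This exceeds $2/(N\sqrt k)$, which gives the stated separation for small $\epsilon$.

Consider the group generated by rotations of a single plane through $\pi/N$, permutations of the planes within a class, and the map that exchanges the two blocks of planes and negates $e_0$. The last map also flips labels and output signs. This group preserves the initialization law and the flow (1), hence the masses $\alpha_g$. It acts transitively on the examples, which gives (C2). So Theorem 5.2 applies.

**A small optimal network.** In both cases, (10) places the vector $(\lambda,\dots,\lambda)\in\mathbb R^n$ in the cone generated by the vectors $((g^\top x_i)_+)_{i\le n}$, $g\in V$. By Carathéodory's theorem, at most $n$ generators suffice. Averaging with the weights $\mu_i$ shows that their coefficients $b_g$ sum to one. The network with $u_g=s_g\sqrt{b_g}$ and $v_g=\sqrt{b_g}\,g$ thus has at most $n$ neurons and margin $\lambda$. ∎
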